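# A short proof that LTI trajectory boundedness is decidable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Jungers showed that one can decide in polynomial bit complexity whether all trajectories of a Linear Time Invariant system with rational coefficients are bounded, in continuous as well as in discrete time. We give a short, self-contained proof of both statements. From the system matrix $A$, form $L=A\otimes I+I\otimes A$ in continuous time, or $L=A\otimes A-I$ in discrete time, and write $\det(xI-L)=x^mg(x)$ with $g(0)\neq0$. We show that the trajectories are bounded exactly when $g$ has no negative coefficient and $Lg(L)=0$. One run of the Faddeev–Le Verrier recurrence checks both conditions. The proof rests on the Jordan normal form and Newton's identities.

## I. Introduction

This paper is about deciding, for a rational matrix $A$, whether all trajectories of the Linear Time Invariant (LTI) system $\dot x=Ax$, or $x_{t+1}=Ax_t$, are bounded. Running time is counted in bit operations, so the length of all intermediate numbers must be controlled. Cassaigne and Nicolas [5, §2.2] conjectured that the discrete-time problem can be solved in polynomial time, and Berger and Jungers [2] established this for both problems. Our purpose is to give a simpler proof of their result.

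Boundedness is more delicate than asymptotic stability because eigenvalues may lie on the boundary of the stability region, provided that their Jordan blocks have size one. An algorithm thus seems to need two things: the location of the eigenvalues in the complex plane, and the Jordan structure at unknown points of the boundary.

*Objectives and methodology.* We avoid both tasks by pairing each eigenvalue $\lambda$ of $A$ with its conjugate. The matrix $A\otimes I+I\otimes A$ has the real eigenvalue $\lambda+\bar\lambda$, and $A\otimes A-I$ has the real eigenvalue $\lambda\bar\lambda-1$. This has two consequences:

1. An unstable eigenvalue of $A$ produces a *positive real* eigenvalue, which forces a negative coefficient in the characteristic polynomial.
2. A nontrivial Jordan block anywhere on the boundary produces one at the *single known point* $0$, where a matrix identity detects it.

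*Comparison with the literature.* The proof in [2] first obtains the minimal polynomial of $A$ through fraction-free elimination. It then counts roots with two remainder sequences, using the theorems of Routh–Hurwitz and Sturm. The size of these sequences is controlled through minors of Hurwitz matrices, with a case analysis when a minor vanishes. Discrete time requires, in addition, a Möbius transformation and a special treatment of the eigenvalue $1$. Another possible route is to compute the Jordan form exactly [4], but this relies on polynomial-time factorization and on computation with algebraic numbers. The proof below needs none of these tools. Since it works with matrices of order $n^2$, we do not claim a faster algorithm.

The pairing idea is classical. Testing *asymptotic* stability through the signs of the coefficients of a polynomial whose roots are pairwise sums of roots goes back to Clifford and to Routh [9]. Fuller [6] developed matrix versions of this test, and his paper is the closest antecedent of our criterion. The link between Kronecker sums and Lyapunov's method appears in [1], the Jordan structure of the Lyapunov map is studied in [8], and the transfer of stability between a matrix and its Kronecker sum is standard [3, Ch. 11]. Guardian maps [10] also use the fact that pairing sends boundary eigenvalues to $0$. What we add is the observation that a non-strict sign test and one matrix identity settle the marginal case, and so give the whole complexity theorem. We are not aware of an earlier proof along these lines.

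*Outline.* Section II states the problems and the theorems. Section III introduces the test and bounds its cost. Sections IV and V apply it in continuous and discrete time. Two textbook facts are proved in the Appendix for completeness.

*Notation.* We write $\|\cdot\|$ for the maximum absolute row sum of a matrix; boundedness does not depend on this choice of norm. The Kronecker product $\otimes$ satisfies $(X\otimes Y)(Z\otimes W)=XZ\otimes YW$. A number $\lambda$ is a *defective eigenvalue* of $M$ if $M$ has a Jordan block of size at least two for $\lambda$. Equivalently, there are complex vectors $v\neq0$ and $w$ with
$$Mv=\lambda v,\qquad Mw=\lambda w+v .$$

## II. Problem statement and main results

We use the input model of [2].

**Definition 1 (Bit size).** For an integer $a$, put $\mathfrak b(a)=\lceil\log_2(|a|+1)\rceil+1$. A rational matrix is given as $A=B/q$, with $B\in\mathbb Z^{n\times n}$ and $q\in\mathbb Z_{>0}$, and we put $\mathfrak b(A)=\mathfrak b(q)+\sum_{i,j}\mathfrak b(B_{ij})$.

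In particular, $n^2\le\mathfrak b(A)$. The continuous-time question is the following.

> **Problem 1.** For an input $A\in\mathbb Q^{n\times n}$, is the family $(e^{At})_{t\in\mathbb R_{\ge0}}$ bounded?

**Theorem 1** (Berger and Jungers [2]). Problem 1 can be decided deterministically with a number of bit operations polynomial in $\mathfrak b(A)$.

The discrete-time question has the same answer.

> **Problem 2.** For an input $A\in\mathbb Q^{n\times n}$, is the family $(A^t)_{t\in\mathbb Z_{\ge0}}$ bounded?

**Theorem 2** (Berger and Jungers [2]). Problem 2 can be decided deterministically with a number of bit operations polynomial in $\mathfrak b(A)$.

## III. Preliminary results

We begin with the usual spectral description of unbounded systems. It is used only in the analysis: the algorithms never compute an eigenvalue.

**Lemma 3 (Folk).** Let $M$ be a real square matrix.

1. The family $(e^{Mt})_{t\in\mathbb R_{\ge0}}$ is unbounded if and only if $M$ has an eigenvalue with $\operatorname{Re}\lambda>0$ or a defective eigenvalue with $\operatorname{Re}\lambda=0$.
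2. The family $(M^t)_{t\in\mathbb Z_{\ge0}}$ is unbounded if and only if $M$ has an eigenvalue with $|\lambda|>1$ or a defective eigenvalue with $|\lambda|=1$.

*Proof.* See Appendix A. ∎

### A. The coefficient test

**Definition 2.** Let $L$ be a real square matrix, and write $\det(xI-L)=x^mg(x)$ with $m\ge0$ and $g(0)\ne0$. We say that $L$ *passes the coefficient test* if $g$ has no negative coefficient and $Lg(L)=0$.

The outcome is the same for $L$ and for $\alpha L$ when $\alpha>0$. Indeed, with $r=\deg g$, this scaling replaces $g(x)$ by $\alpha^rg(x/\alpha)$ and $Lg(L)$ by $\alpha^{r+1}Lg(L)$.

**Lemma 4.** Let $L$ be a real square matrix.

- (a) If no eigenvalue of $L$ has positive real part, and $0$ is not a defective eigenvalue, then $L$ passes the test.
- (b) If $L$ has a positive real eigenvalue, or $0$ is a defective eigenvalue, then $L$ fails the test.

*Proof.* Consider a Jordan block $J$ of $L$, with size $s$ and eigenvalue $\mu$. If $\mu\neq0$, then $(x-\mu)^s$ divides $g$, so $g(J)=0$. If $\mu=0$, then $g(J)$ is invertible because $g(0)\neq0$. In that case $Jg(J)=0$ exactly when $J=0$, that is, when $s=1$. Hence $Lg(L)=0$ if and only if $0$ is not a defective eigenvalue.

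Next, the monic real polynomial $g$ is a product of factors $x-\mu$, for its real roots, and $x^2-2(\operatorname{Re}\mu)x+|\mu|^2$, for its pairs of nonreal roots. If no root has positive real part, these factors have nonnegative coefficients, and so does $g$. This gives (a). A monic polynomial with nonnegative coefficients has no positive root, which gives (b). ∎

### B. Cost of the test

We use the classical recurrence of Le Verrier and Faddeev (see, e.g., [7, Ch. IV]), which produces both $g$ and $g(L)$.

**Proposition 5.** Let $L\in\mathbb Z^{N\times N}$ have entries of bit size at most $\tau$. The coefficient test on $L$ can be carried out with $O(N^4)$ arithmetic operations on integers of bit size $O(N(\tau+\log N))$.

*Proof.* Write $\det(xI-L)=\sum_{k=0}^Nc_kx^{N-k}$, where the $c_k$ are integers and $c_0=1$. Put $H_k=\sum_{j=0}^kc_jL^{k-j}$. Newton's identities (see Appendix B) state that
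$$kc_k=-\sum_{j=0}^{k-1}c_j\operatorname{tr}(L^{k-j}),\qquad 1\le k\le N.\tag{1}$$
Therefore, starting from $H_0=I$, we can compute
$$c_k=-\tfrac1k\operatorname{tr}(LH_{k-1}),\qquad H_k=LH_{k-1}+c_kI,\qquad k=1,\dots,N,\tag{2}$$
and each division is exact. Let $r\geq 0$ be the largest index with $c_r\ne0$. Then $g$ has coefficients $c_0,\dots,c_r$, and $g(L)=H_r$. So $L$ passes if and only if all $c_k$ are nonnegative and $LH_r=0$. This takes $N+1$ matrix products, and $O(N^4)$ operations in total.

To bound the numbers, put $\beta=N2^\tau\ge\|L\|$. Every eigenvalue of $L$ has modulus at most $\beta$, so $|c_j|\le\binom Nj\beta^j$, and hence $\|H_k\|\le2^N\beta^k$. It follows that every integer computed, including the partial sums in products and traces, has absolute value at most $N2^N\beta^{N+1}$. ∎

## IV. Proof of Theorem 1

### A. The Kronecker sum

For a general matrix, the two cases of Lemma 4 are not exhaustive. The key point is that they are exhaustive for the Kronecker sum of a real matrix with itself.

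**Theorem 6.** Let $A\in\mathbb R^{n\times n}$ and $L=A\otimes I+I\otimes A$. Then $(e^{At})_{t\in\mathbb R_{\ge0}}$ is bounded if and only if $L$ passes the coefficient test.

*Proof.* Suppose that $e^{At}$ is bounded. Since $A\otimes I$ and $I\otimes A$ commute, $e^{Lt}=e^{At}\otimes e^{At}$, which is bounded too. By Lemma 3 applied to $L$, the hypotheses of Lemma 4(a) hold, so $L$ passes.

Suppose that $e^{At}$ is unbounded. By Lemma 3, there are $\lambda$ and $v\ne0$ with $Av=\lambda v$ such that either $\operatorname{Re}\lambda>0$, or $\operatorname{Re}\lambda=0$ and $Aw=\lambda w+v$ for some $w$. As $A$ is real, $A\bar v=\bar\lambda\bar v$. The nonzero vector $v\otimes\bar v$ thus satisfies
$$L(v\otimes\bar v)=2(\operatorname{Re}\lambda)\,v\otimes\bar v .$$
In the first case, $L$ has a positive real eigenvalue. In the second case, $L(v\otimes\bar v)=0$ and
$$L(w\otimes\bar v)=(\lambda w+v)\otimes\bar v+\bar\lambda\,w\otimes\bar v=v\otimes\bar v,$$
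so $0$ is a defective eigenvalue of $L$. In both cases $L$ fails, by Lemma 4(b). ∎

### B. The algorithm

The resulting procedure is shown in Figure 1.

> **Input:** $A=B/q$, with $B\in\mathbb Z^{n\times n}$ and $q\in\mathbb Z_{>0}$.
>
> **Output:** the answer to Problem 1.
>
> ▷ **Step 1:** Form $L=B\otimes I+I\otimes B$, of order $N=n^2$.
>
> ▷ **Step 2:** Run (2) from $c_0=1$ and $H_0=I$, and let $r$ be the largest index with $c_r\neq0$. Answer "YES" if all $c_k\ge0$ and $LH_r=0$. Otherwise answer "NO".

*Fig. 1. Deciding boundedness in continuous time.*

*Proof of Theorem 1.* The integer matrix formed in Step 1 equals $q(A\otimes I+I\otimes A)$. Positive scaling does not affect the test, so the answer is correct by Theorem 6. This matrix has order $n^2\le\mathfrak b(A)$ and entries of bit size $O(\mathfrak b(A))$, and it is formed in polynomial time. By Proposition 5, Step 2 also takes polynomial time. ∎

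## V. Proof of Theorem 2

In discrete time, only Step 1 changes.

**Theorem 7.** Let $A\in\mathbb R^{n\times n}$ and $L=A\otimes A-I$. Then $(A^t)_{t\in\mathbb Z_{\ge0}}$ is bounded if and only if $L$ passes the coefficient test.

*Proof.* Suppose that $A^t$ is bounded. Then so is $(I+L)^t=A^t\otimes A^t$. By Lemma 3 applied to $I+L$, every eigenvalue $\mu$ of $L$ satisfies $|1+\mu|\le1$, hence $\operatorname{Re}\mu\le0$, and $0$ is not a defective eigenvalue of $L$. So $L$ passes, by Lemma 4(a).

Suppose that $A^t$ is unbounded. By Lemma 3, there are $\lambda$ and $v\neq0$ with $Av=\lambda v$ such that either $|\lambda|>1$, or $|\lambda|=1$ and $Aw=\lambda w+v$ for some $w$. We have
$$L(v\otimes\bar v)=(|\lambda|^2-1)\,v\otimes\bar v .$$
In the first case, $L$ has a positive real eigenvalue. In the second case, $L(v\otimes\bar v)=0$ and
$$L(w\otimes\bar v)=(\lambda w+v)\otimes\bar\lambda\bar v-w\otimes\bar v=\bar\lambda\,v\otimes\bar v\neq0,$$
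so $0$ is a defective eigenvalue of $L$. In both cases $L$ fails, by Lemma 4(b). ∎

*Proof of Theorem 2.* In Step 1 of Figure 1, use instead the integer matrix
$$B\otimes B-q^2I=q^2(A\otimes A-I).$$
The answer is correct by Theorem 7 and invariance under positive scaling. This matrix is again formed in polynomial time, with order $n^2$ and entries of bit size $O(\mathfrak b(A))$. Proposition 5 then gives the polynomial bound. ∎

## VI. Conclusions

For rational LTI systems, in continuous or discrete time, boundedness of the trajectories comes down to the signs of the coefficients of one characteristic polynomial and to one matrix identity. If $q$ and the entries of $B$ have bit size at most $\tau$, Proposition 5 gives an explicit cost for both problems: $O(n^8)$ arithmetic operations on integers of $O(n^2(\tau+\log n))$ bits.

We made no attempt to optimize this bound. A natural next step would be to exploit the Kronecker structure of $L$, so as to run the same test without forming matrices of order $n^2$.

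## References

[1] R. Bellman. *Kronecker products and the second method of Lyapunov.* RAND Paper P-1097, 1957.

[2] G. O. Berger and R. M. Jungers. Complexity of the LTI system trajectory boundedness problem. In *60th IEEE Conference on Decision and Control*, 2021. arXiv:2108.00728.

[3] D. S. Bernstein. *Matrix Mathematics: Theory, Facts, and Formulas.* Princeton University Press, 2nd edition, 2009.

[4] J.-Y. Cai. Computing Jordan normal forms exactly for commuting matrices in polynomial time. *International Journal of Foundations of Computer Science*, 5:293–302, 1994.

[5] J. Cassaigne and F. Nicolas. On the decidability of semigroup freeness. *RAIRO Theoretical Informatics and Applications*, 46:355–399, 2012. arXiv:0808.3112.

[6] A. T. Fuller. Conditions for a matrix to have only characteristic roots with negative real parts. *Journal of Mathematical Analysis and Applications*, 23:71–98, 1968.

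[7] F. R. Gantmacher. *The Theory of Matrices, Vol. 1.* Chelsea, 1959.

[8] W. Givens. *Elementary divisors and some properties of the Lyapunov mapping $X\to AX+XA^{\ast}$.* Argonne National Laboratory Report ANL-6456, 1961.

[9] E. J. Routh. *A Treatise on the Stability of a Given State of Motion.* Macmillan, 1877.

[10] L. Saydy, A. L. Tits, and E. H. Abed. Guardian maps and the generalized stability of parametrized families of matrices and polynomials. *Mathematics of Control, Signals, and Systems*, 3:345–371, 1990.

## Appendix

### A. Proof of Lemma 3

Boundedness is invariant under similarity and can be checked block by block. It therefore suffices to consider a Jordan block $J$ of size $s$ with eigenvalue $\lambda$. The matrices $e^{Jt}$ and $J^t$ are upper triangular. For $0\le k<s$, the entries on their $k$th superdiagonals are, respectively,
$$\frac{t^k}{k!}e^{\lambda t}\qquad\text{and}\qquad\binom tk\lambda^{t-k}\quad(\text{for } t\ge s).$$
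If $\operatorname{Re}\lambda<0$ (respectively $|\lambda|<1$), all these entries tend to $0$. If $\operatorname{Re}\lambda>0$ (respectively $|\lambda|>1$), the diagonal is unbounded. In the remaining case, the diagonal entries have modulus $1$, and those on the first superdiagonal, which exists exactly when $s\ge2$, have modulus $t$. ∎

### B. Proof of Newton's identities (1)

Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $L$, with multiplicity, and let
$$f(z)=\sum_{k=0}^Nc_kz^k=\prod_{i=1}^N(1-\mu_iz).$$
As formal power series,
$$zf'(z)=-f(z)\sum_{i=1}^N\frac{\mu_iz}{1-\mu_iz}=-f(z)\sum_{\ell\ge1}\operatorname{tr}(L^\ell)\,z^\ell .$$
Comparing the coefficients of $z^k$ gives (1). ∎
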